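# A sharp criterion for convergence to Nash equilibrium in the mean field game of generalized replicator dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized replicator dynamics describe players who imitate each other at a rate $C$ that depends on their utility difference. Yoshioka constructed a discounted mean field game (MFG) whose myopic limit is such a dynamic and asked how the two models differ in the long run. We determine exactly which rates $C$ and discount rates $\delta$ make the infinite-horizon MFG convergent in monotone games. All solutions with full support converge to a Nash equilibrium in every monotone game with finitely many actions if and only if
$$cr\le C(r)\le cr+\frac c\delta\int_0^rC(w)\,\mathrm dw\qquad(r\ge0)$$
for some $c>0$. The same inequality characterizes the absence of regret on compact action spaces. If it fails, there is a strictly monotone matrix game with four or five actions and an open set of initial conditions from which every solution stays away from equilibrium forever. Thus, any amount of foresight removes the cycles of the classical replicator dynamic in finite zero-sum games. The positive exponential rate satisfies the criterion exactly when $\delta\le1$. The logarithmic, negative exponential, and superlinear power rates never do.

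## 1. Introduction

### 1.1 Background

A basic question about an evolutionary game model is whether it leads a population to a Nash equilibrium. The standard test class is that of monotone games, also called stable games, which includes zero-sum and concave potential games [1]. The replicator dynamic, which results from imitation proportional to utility differences [2], passes this test only partly. It converges in strictly monotone finite games [1,3], but in zero-sum games with an interior equilibrium it conserves a relative entropy and keeps cycling [4,5]. Nonlinear imitation is known to create cycles in other settings [6,7].

Players in these models ignore the future, whereas players in a mean field game (MFG) optimize against it [8]. The two descriptions are linked through large discount limits [9,10]. Yoshioka [11] found the control cost for which this limit is a generalized replicator dynamic (GRD) with a prescribed transition rate, and supported the limit by formal and numerical arguments. That study singled out the non-monotone and non-separable structure of the MFG as an obstacle, and it left the comparison of long-term behaviors open. Later studies proved well-posedness at large discount rates for a time-averaged variant [12] and for a variant with a static Hamilton–Jacobi–Bellman (HJB) equation [13]. Neither treats the long-time behavior of the original forward-backward system.

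Several lines of research suggest that foresight should help convergence. Turnpike theorems cover diffusive MFGs with separable Hamiltonians, monotone or nearly monotone couplings, and small discount rates [14,15]. Patient players with exogenous revision times can reach the maximizer of a potential [16]. Optimistic multiplicative weights, which extrapolates utilities, converges in convex-concave saddle-point problems [17]. These results do not apply to the MFG of [11], where the cost of adopting an action depends on its popularity. This dependence breaks the Lasry–Lions monotonicity argument even for a monotone utility.

### 1.2 Aim and contribution

This study aims to decide, for every transition rate in the class of [11] and every discount rate, whether forward-looking imitation reaches Nash equilibrium in all finite monotone games. **Theorem 1** reduces this question to one scalar inequality. It needs no smallness assumption, and it covers all solutions of the MFG without assuming uniqueness.

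We proceed as follows:

Step 1: To construct solutions and find the growth rate of a rare action (**Section 2**)
Step 2: To show that, under the inequality, the cost of imitation dissipates a modified relative entropy (**Section 3.2**)
Step 3: To turn any violation of the inequality into a cycle that traps all solutions from an open set (**Section 3.3**)
Step 4: To compare the MFG with the GRD in zero-sum and potential games (**Section 4**)

The answer departs from the myopic picture in two directions. For proportional imitation, every finite discount rate gives convergence, so the large discount and long time limits do not commute. For most of the nonlinear rates proposed in [11], every discount rate admits a strictly monotone game in which convergence fails. Patience and monotonicity of the utility are therefore insufficient for a turnpike property.

**Section 5** states what remains open. **Appendices** contain the proofs.

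## 2. Mean field game

### 2.1 Notations

The action space $\Omega$ is a compact metric space, such as $[0,1]$ or a finite set. The space $\mathcal P(\Omega)$ of probability measures carries the weak topology. We write $\langle v,\mu\rangle=\int v\,\mathrm d\mu$, denote the total variation norm by $\|\cdot\|$, and denote the relative entropy by $E(\nu|\mu)=\int\ln(\mathrm d\nu/\mathrm d\mu)\,\mathrm d\nu$, which is $+\infty$ unless $\nu\ll\mu$.

A utility is a continuous function $U:\Omega\times\mathcal P(\Omega)\to[-K,K]$. We set $U(\mu)=U(\cdot,\mu)$ and define the excess utility
$$e(\mu)=U(\mu)-\langle U(\mu),\mu\rangle .$$
A Nash equilibrium is a measure $\nu$ with $e(\nu)\le0$. The utility is *monotone* if $\langle U(\mu)-U(\nu),\mu-\nu\rangle\le0$ for all $\mu,\nu$, and *strictly monotone* if equality forces $\mu=\nu$. For a monotone utility and a Nash equilibrium $\nu$,
$$\langle e(\mu),\nu\rangle\ge\langle U(\nu),\nu-\mu\rangle\ge0. \tag{1}$$
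In the strictly monotone case, the left-hand side is positive for $\mu\ne\nu$, and the equilibrium is unique. A *matrix game* has finite $\Omega$ and $U(\mu)=A\mu$. It is zero-sum if $A^\top=-A$.

As in [11], a *transition rate* is a locally Lipschitz function $C$ that vanishes on $(-\infty,0]$ and strictly increases on $[0,\infty)$. We set
$$G(r)=C(r)-C(-r),\qquad H(r)=\int_0^rC(w)\,\mathrm dw,\qquad\Lambda=C(2K).$$

### 2.2 Optimality equations

Fix $\delta\in(0,\infty)$. In measure form and with an infinite horizon, the MFG of [11] is
$$\frac{\mathrm d}{\mathrm dt}\mu_t=g_t\mu_t,\qquad g_t(x)=\int G\big(\Phi_t(x)-\Phi_t(y)\big)\mu_t(\mathrm dy), \tag{2}$$
$$\partial_t\Phi_t=\delta\big(\Phi_t-U(\mu_t)\big)-h_t,\qquad h_t(x)=\int H\big(\Phi_t(y)-\Phi_t(x)\big)\mu_t(\mathrm dy). \tag{3}$$
Here, $\Phi$ is the value function and $h$ is the value of the option to imitate. The GRD is (2) with $\Phi_t$ replaced by $U(\mu_t)$.

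A *solution* consists of a continuous path $(\mu_t)_{t\ge0}$ in $\mathcal P(\Omega)$ and a bounded continuous function $\Phi$ such that (3) holds and $\mu_t=\exp(\int_0^tg_s\mathrm ds)\mu_0$. The support of $\mu_t$ is thus independent of $t$. A solution has *no regret* if
$$\limsup_{T\to\infty}\frac1T\max_{x\in\Omega}\int_0^Te(x,\mu_t)\,\mathrm dt\le0 .$$

Set $\psi_t=\Phi_t-\langle\Phi_t,\mu_t\rangle$. The control cost paid by the population per unit time is
$$D_t=\iint\big(\Delta\, C(\Delta)-H(\Delta)\big)\mu_t(\mathrm dx)\mu_t(\mathrm dy),\qquad\Delta=\Phi_t(y)-\Phi_t(x).$$
It is nonnegative and vanishes exactly when $\Phi_t$ is constant on the support of $\mu_t$. Exchanging $x$ and $y$ gives
$$\langle\Phi_tg_t,\mu_t\rangle=\iint\Delta\,C(\Delta)\,\mu_t(\mathrm dx)\mu_t(\mathrm dy)=D_t+\langle h_t,\mu_t\rangle. \tag{4}$$
Hence $\frac{\mathrm d}{\mathrm dt}\langle\Phi_t,\mu_t\rangle=\delta\langle\Phi_t-U(\mu_t),\mu_t\rangle+D_t$. Subtracting this from (3) yields
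$$\partial_t\psi_t=\delta\big(\psi_t-e(\mu_t)\big)-h_t-D_t. \tag{5}$$

### 2.3 Basic properties

Define
$$F(r)=r-\frac{H(-r)}\delta,\qquad\Gamma=G\circ F^{-1},\qquad\gamma(r)=-\Gamma(-r).$$
The inverse exists because $F'\ge1$. For $r\ge0$, we have
$$\Gamma(r)=C(r),\qquad\gamma\big(r+H(r)/\delta\big)=C(r). \tag{6}$$

***Proposition 1 (Existence, compactness, and myopic limit)***

*(1.a) A solution exists for every $\mu_0\in\mathcal P(\Omega)$.*

*(1.b) Every solution satisfies $|\Phi|\le K$ and $|g|\le\Lambda$. For all $x,y$, there is a continuous $\sigma_t\in[0,\Lambda]$ such that $\phi_t=\Phi_t(x)-\Phi_t(y)$ and $w_t=U(x,\mu_t)-U(y,\mu_t)$ satisfy*
$$\dot\phi_t=(\delta+\sigma_t)\phi_t-\delta w_t,\qquad\phi_t=\delta\int_t^\infty\exp\Big(-\int_t^s(\delta+\sigma_u)\mathrm du\Big)w_s\,\mathrm ds. \tag{7}$$
*The set of all solutions is compact under locally uniform convergence.*

*(1.c) If $\mu_t=m$ for all $t\ge0$, then $g_t=\Gamma(e(m))$ on $\Omega$, and $\psi_t=e(m)=0$ on the support of $m$.*

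*(1.d) Suppose that $U$ is Lipschitz in $\mu$ for $\|\cdot\|$, uniformly in $x$. Then, on each bounded time interval, every solution is within $O(\delta^{-1})$ in $\|\cdot\|$ of the GRD solution with the same initial condition.*

Part (1.d) confirms the rate observed numerically in [11]. By (1.c) and (6), a rare action with utility advantage $r$ grows at rate $C(r)$, whereas one with disadvantage $r$ declines at the smaller rate $\gamma(r)$. Its users know that they can leave later, which reduces their loss of value.

We often use compactness in the following form. If $t_j\to\infty$, then the shifts $(\mu_{t_j+\cdot},\Phi_{t_j+\cdot})$ converge along a subsequence, together with $g$, $\psi$, and $D$, to a solution. We call it a *limit solution*.

## 3. Convergence criterion

### 3.1 Main result

***Theorem 1***

*For any transition rate $C$ and any $\delta\in(0,\infty)$, the following statements are equivalent.*

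*(a) There is $c>0$ such that*
$$cr\le C(r)\le cr+\frac c\delta H(r)\quad\text{for all }r\ge0. \tag{8}$$

*(b) For every action space and utility, every solution with full support has no regret.*

*(c) For every finite action space and monotone utility, every solution with full support converges to a Nash equilibrium.*

*(d) For every strictly monotone matrix game with at most five actions and every $\mu_0$ with full support, at least one solution has the Nash equilibrium as a limit point.*

By (6), condition (8) says that $\gamma(r)\le cr\le C(r)$ for $r\ge0$, or equivalently that $cF\le G$ on $\mathbb R$. It forces $c=\lim_{r\downarrow0}C(r)/r$. The four families of [11] are therefore classified by inspection.

***Corollary 1***

*For the transition rates in **Table 1**, the statements of **Theorem 1** hold exactly for the listed discount rates.*

**Table 1.** Classification of the transition rates ($q>0$).

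| Type | $C(r)$ for $r\ge0$ | Discount rates | Reason |
|---|---|---|---|
| Classical replicator | $r$ | all $\delta$ | $c=1$ |
| Power, $q>1$ | $r^q$ | none | $C(r)/r\to0$ as $r\downarrow0$ |
| Logarithmic | $\ln(1+qr)$ | none | $C(r)<qr$ |
| Negative exponential | $1-\exp(-qr)$ | none | $C(r)<qr$ |
| Positive exponential | $\exp(qr)-1$ | $\delta\le1$ | $C(r)=qr+qH(r)$ |

### 3.2 Sufficiency

The replicator dynamic has a classical regret bound in terms of relative entropy [18]. The next proposition shows that, under (8), the same entropy pays for both the regret and the entire undiscounted cost of imitation.

***Proposition 2 (Cost and regret)***

*Assume (8), and let $U$ be any utility. For any solution and any $\nu$ with $E(\nu|\mu_0)<\infty$, the function*
$$V_\nu(t)=\frac1cE(\nu|\mu_t)+\frac1\delta\langle\psi_t,\nu\rangle$$
*satisfies*
$$\dot V_\nu\le-\langle e(\mu_t),\nu\rangle-\frac{D_t}\delta. \tag{9}$$
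*Consequently, for all $T>0$,*
$$\int_0^T\Big(\langle e(\mu_t),\nu\rangle+\frac{D_t}\delta\Big)\mathrm dt\le\frac1cE(\nu|\mu_0)+\frac{4K}\delta. \tag{10}$$
*Every solution with full support has no regret.*

The term $D_t/\delta$ has no counterpart in the GRD. It provides dissipation even when (1) is an equality.

***Proposition 3 (Convergence)***

*Assume (8), let $U$ be monotone, and consider any solution with full support.*

*(3.a) Every limit point of $T^{-1}\int_0^T\mu_t\mathrm dt$ as $T\to\infty$ is a Nash equilibrium.*

*(3.b) If $U$ is strictly monotone, then the fraction of $[0,T]$ spent outside any neighborhood of the equilibrium tends to zero.*

*(3.c) Suppose that a Nash equilibrium $\nu$ has $E(\nu|\mu_0)<\infty$. If $U$ is strictly monotone, then $\mu_t\to\nu$. If $\nu$ has full support, then all limit points of $\mu_t$ are Nash equilibria.*

*(3.d) If $\Omega$ is finite, then $\mu_t$ converges to a Nash equilibrium.*

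In (3.d), equilibria may be non-unique and may lie on the boundary of the simplex. Our treatment of profitable unused actions in its proof is a continuous-time relative of the boundary argument of Orabona [17].

### 3.3 Necessity

When (8) fails, we construct an attracting heteroclinic cycle. Following such a cycle through linear maps on the logarithms of small masses is a classical method for ordinary differential equations [3,19,20]. Here, the initial condition need not determine the path, so we must also exclude escapes driven by self-fulfilling expectations. The next definition is designed for this purpose.

A *cycle* of a matrix game is a family of three-element sets $S_n=\{i_n,k_n,l_n\}$, $n\in\mathbb Z_N$, with
$$\{k_{n+1},l_{n+1}\}=\{i_n,k_n\},\qquad i_{n+1}\notin S_n .$$
At stage $n$, action $i_n$ invades, $k_n$ is kept, and $l_n$ leaves. We require constants $\theta_n\in(0,1)$ and $z_n,z_n'>0$ such that every $\mu$ supported in $S_n$ satisfies
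$$U(i_n,\mu)-U(k_n,\mu)=z_n\mu(l_n)+z_n'\big(\theta_n\mu(k_n)-(1-\theta_n)\mu(i_n)\big), \tag{11}$$
$$U(i_n,\mu)>U(l_n,\mu)\quad\text{if }\mu(k_n)\le1-\theta_n. \tag{12}$$
Let $\nu_n$ have mass $\theta_n$ at $i_n$ and $1-\theta_n$ at $k_n$, and set $g^{(n)}=\Gamma(e(\nu_n))$. Conditions (11) and (12) show that $g^{(n)}$ vanishes at $i_n$ and $k_n$, is negative at $l_n$, and is positive at $i_{n+1}$.

Define the linear map $M_n:\mathbb R^{\Omega\setminus S_n}\to\mathbb R^{\Omega\setminus S_{n+1}}$ by
$$(M_nv)(x)=v(x)-\tau g^{(n)}(x),\qquad\tau=\frac{v(i_{n+1})}{g^{(n)}(i_{n+1})},\qquad v(l_n):=0. \tag{13}$$
Set $M=M_{N-1}\cdots M_0$. A vector is called positive if all its entries are positive. Let $\Sigma$ be the set of positive $v\in\mathbb R^{\Omega\setminus S_0}$ with $|v|_1=1$. The cycle is *expanding* if there is a nonempty compact set $\mathcal K\subset\Sigma$ such that every $v\in\mathcal K$ satisfies the following conditions:

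- $M_n\cdots M_0v$ is positive for $0\le n<N$;
- $|Mv|_1>1$;
- $Mv/|Mv|_1$ lies in the interior of $\mathcal K$ relative to $\Sigma$.

By compactness, these conditions persist under small changes of the maps $M_n$. Having an expanding cycle therefore persists under small changes of $A$.

***Proposition 4 (Trapping of all solutions)***

*Suppose that a strictly monotone matrix game with equilibrium $\mu^*$ has an expanding cycle. Then, there is a nonempty open set of initial conditions with full support from which every solution satisfies*
$$\inf_{t\ge0}\|\mu_t-\mu^*\|>0,\qquad\inf_{t\ge0}\langle e(\mu_t),\mu^*\rangle>0 .$$

***Proposition 5 (Existence of an expanding cycle)***

*If (8) holds for no $c>0$, then some strictly monotone matrix game with four or five actions has an expanding cycle.*

The first candidate is a rock-paper-scissors game with a neutral fourth action. We show that it succeeds unless $\gamma(r)\le cr^q\le C(r)$ for some $c>0$ and $q\ge1$. The case $q=1$ is (8), and the case $q>1$ is handled by a game with five actions.

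**Theorem 1** now follows. **Propositions 2 and 3** show that (a) implies (b) and (c), and (c) implies (d) by existence. If (a) fails, then **Propositions 4 and 5** contradict (d). They also give solutions with linearly growing regret, which contradicts (b).

### 3.4 Discussion

The counterexample depends on $C$ and $\delta$, so a particular game may be convergent even when (8) fails. The counterexamples are nevertheless robust, since they contain an open set of matrices. They can also be placed on $[0,1]$ by using a kernel that is constant on products of subintervals, as allowed in [11]. Formula (7) needs only boundedness and makes $\Phi_t$ constant on each subinterval, so the masses of the subintervals solve the finite system.

## 4. Applications

### 4.1 Zero-sum games

In a zero-sum matrix game with an interior equilibrium $\nu$, the classical replicator dynamic conserves $E(\nu|\mu_t)$ [4]. The next result identifies the time scale on which this prediction breaks down.

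***Proposition 6 (Lifetime of myopic cycles)***

*Let $C(r)=\max\{r,0\}$. Consider a zero-sum matrix game with a unique Nash equilibrium $\nu$, and suppose that $\nu$ and $\mu_0$ have full support. There are $K_1,K_2,\beta>0$, depending only on the game and $\mu_0$, such that every solution with $\delta\ge1$ satisfies*
$$E(\nu|\mu_0)-K_1t/\delta\le E(\nu|\mu_t)\le K_2\exp(-\beta t/\delta),\qquad t\ge0 .$$

The conservation law is thus accurate for $t\ll\delta$, whereas the population is near equilibrium for $t\gg\delta$.

### 4.2 Potential games

Most computations in [11] concern potential games. The cycles of **Section 3.3** cannot occur there, whatever the transition rate.

***Proposition 7***

*Let $U(x,\mu)=\int f(x,y)\mu(\mathrm dy)$ with $f$ continuous and symmetric. For all $C$ and $\delta$, every solution satisfies*
$$\frac{\mathrm d}{\mathrm dt}\Big(\frac12\langle U(\mu_t),\mu_t\rangle+\frac1\delta\langle h_t,\mu_t\rangle\Big)\ge D_t .$$
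*Every limit point of $\mu_t$ is a stationary state of the GRD.*

This functional is analogous to the Hamiltonian used as a Lyapunov function by Hofbauer and Sorger [16].

## 5. Conclusion

For the MFG associated with the GRD, inequality (8) is necessary and sufficient both for the absence of regret and for convergence in all finite monotone games. When it holds, the cost of imitation supplies the dissipation that myopic imitation lacks. When it fails, at most five actions are needed to trap every solution from an open set of initial conditions.

Two questions remain open. First, we do not know whether (8) is necessary when only zero-sum games are tested. Second, when the action space is a continuum and every equilibrium has infinite entropy relative to $\mu_0$, we obtain only the averaged statements (3.a) and (3.b).

## Appendices

### A.1 Proofs for Sections 2 and 3.2

***Proof of Proposition 1***

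We begin with (1.b). Suppose $|\Phi|\le K'$ and set $\Lambda'=C(2K')$. Because $H'=C$, we have
$$h_t(y)-h_t(x)=\sigma_t\big(\Phi_t(x)-\Phi_t(y)\big), \tag{14}$$
where
$$\sigma_t=\int\!\!\int_0^1C\big(\Phi_t(z)-a\Phi_t(x)-(1-a)\Phi_t(y)\big)\mathrm da\,\mu_t(\mathrm dz)\in[0,\Lambda'].$$
Moreover, $0\le h_t\le\Lambda'(K'-\Phi_t)$, so $|\Lambda'\Phi_t+h_t|\le\Lambda'K'$. For bounded $\Phi$, equation (3) is equivalent to
$$\Phi_t=\int_t^\infty\exp\big(-(\delta+\Lambda')(s-t)\big)\big(\delta U(\mu_s)+\Lambda'\Phi_s+h_s\big)\mathrm ds. \tag{15}$$
Taking $K'=\sup|\Phi|$ gives $(\delta+\Lambda')K'\le\delta K+\Lambda'K'$. Hence $|\Phi|\le K$ and $|g|\le\Lambda$. Equations (3) and (14) give the first formula in (7), and boundedness gives the second.

Set $d_U(x,y)=\max_\mu|U(x,\mu)-U(y,\mu)|$. Let $\mathcal X$ consist of the functions $\Phi$ that are bounded by $K$, are $2(\delta+\Lambda)K$-Lipschitz in $t$, and satisfy $|\Phi_t(x)-\Phi_t(y)|\le d_U(x,y)$. This convex set is compact under locally uniform convergence. By (7) and (15), it contains the value function of every solution. Since also $\|\dot\mu_t\|\le\Lambda$, the Arzelà–Ascoli theorem applies to any sequence of solutions, and the equations pass to the limit.

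For (1.a), fix $\Phi\in\mathcal X$. Equation (2) is a locally Lipschitz differential equation for the continuous density of $\mu_t$ with respect to $\mu_0$. Its solution is positive and, since $G$ is odd, has total mass one. It is therefore global, and it depends continuously on $\Phi$ by Gronwall's inequality. The right-hand side of (15) with $\Lambda'=\Lambda$ thus defines a continuous map on $\mathcal X$. By (14), the values of $\Lambda\Phi_s+h_s$ at $x$ and $y$ differ by at most $\Lambda d_U(x,y)$. Together with $|\Lambda\Phi_s+h_s|\le\Lambda K$, this shows that the map preserves $\mathcal X$. The Schauder–Tychonoff theorem provides a fixed point.

For (1.c), stationarity gives $g_t=0$ on the support of $m$. By (4), $D_t=0$, so $\psi_t=0$ there. Hence $h_t=H(-\psi_t)$ and $g_t=G(\psi_t)$ on $\Omega$, and (5) becomes $\partial_t\psi=\delta(F(\psi)-e(m))$. Since $F'\ge1$, its only bounded solution is $\psi=F^{-1}(e(m))$.

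For (1.d), write $\Phi_t=\int_t^\infty\exp(-\delta(s-t))(\delta U(\mu_s)+h_s)\mathrm ds$. The bounds $\|\mu_s-\mu_t\|\le\Lambda|s-t|$ and $0\le h\le2K\Lambda$ give $\Phi_t-U(\mu_t)=O(\delta^{-1})$ uniformly. Thus, $\mu$ solves the GRD with an error $O(\delta^{-1})$. The vector field of the GRD is Lipschitz for $\|\cdot\|$, so Gronwall's inequality applies. □

***Proof of Proposition 2***

By (5) and $cF\le G$, at every $x\in\Omega$,
$$e(x,\mu_t)+\frac{D_t}\delta+\frac{\partial_t\psi_t(x)}\delta=\psi_t(x)-\frac{h_t(x)}\delta=\int F\big(\Phi_t(x)-\Phi_t(y)\big)\mu_t(\mathrm dy)\le\frac{g_t(x)}c .$$
Integrating against $\nu$ and using $\frac{\mathrm d}{\mathrm dt}E(\nu|\mu_t)=-\langle g_t,\nu\rangle$ gives (9). Because $E\ge0$ and $|\psi|\le2K$, we obtain (10).

Given $\varepsilon>0$, cover $\Omega$ by finitely many open balls on each of which $d_U\le\varepsilon$. If $\mu_0$ has full support, then its normalized restriction to each ball has finite relative entropy. Applying (10) to these measures gives $\int_0^Te(x,\mu_t)\mathrm dt\le\varepsilon T+O(1)$ uniformly in $x$. □

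***Proof of Proposition 3***

For (3.a), monotonicity gives $\langle U(\nu),\nu-\mu_t\rangle\le\langle e(\mu_t),\nu\rangle$ for every $\nu$. By the absence of regret, any limit point $m$ of the averages satisfies $\langle U(\nu),\nu-m\rangle\le0$. We apply Minty's argument: substitute $\nu=m+a(\nu'-m)$, divide by $a$, and let $a\downarrow0$. This gives $\langle e(m),\nu'\rangle\le0$ for all $\nu'$.

For (3.b), let $\nu$ be the equilibrium. The nonnegative function $\langle e(\mu),\nu\rangle$ has a positive lower bound outside any neighborhood of $\nu$, and its time average tends to zero.

For (3.c), (1) and (10) show that $D_t$ and $\langle e(\mu_t),\nu\rangle$ are nonnegative and integrable on $[0,\infty)$. Both therefore vanish identically along every limit solution. When $D=0$, the function $g$ vanishes on the support, so every limit solution is stationary. By (1.c), each limit point $m$ has $e(m)=0$ on its support, and also $\langle e(m),\nu\rangle=0$. In the strictly monotone case, this gives $m=\nu$.

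In general, (9) bounds $E(\nu|\mu_t)$, so $E(\nu|m)<\infty$ by lower semicontinuity. If $\nu$ has full support, then so does $m$, and $m$ is a Nash equilibrium.

For (3.d), an equilibrium exists by (3.a), and it has finite relative entropy. As above, every limit solution is stationary. Compactness and (1.c) yield two facts:

- $g_t-\Gamma(e(\mu_t))\to0$;
- if $t_j\to\infty$ and $\mu_{t_j}\to m'$, then $\psi_{t_j}\to0$ on the support of $m'$.

Choose a limit point $m$ whose support $S$ is maximal under inclusion. The set $S^+=\{x:e(x,m)>0\}$ is disjoint from $S$. Let $\mathcal N$ be a closed ball around $m$, small enough that on $\mathcal N$ all actions in $S$ have positive mass and $\Gamma(e(x,\cdot))\ge2\beta$ for all $x\in S^+$, with some $\beta>0$.

At large times with $\mu_t\in\mathcal N$, we have $\frac{\mathrm d}{\mathrm dt}\mu_t(S^+)\ge\beta\mu_t(S^+)$. On the other hand, (9) and monotonicity give
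$$\dot V_m\le\langle U(\mu_t),\mu_t-m\rangle\le\langle e(m),\mu_t\rangle\le2K\mu_t(S^+).$$
Hence $W(t)=V_m(t)-2K\mu_t(S^+)/\beta$ is nonincreasing during every late visit to $\mathcal N$.

Take $s_j\to\infty$ with $\mu_{s_j}\to m$, so that $W(s_j)\to0$. Suppose that the path leaves $\mathcal N$ at arbitrarily large times, and let $t_j$ be its first time on the boundary of $\mathcal N$ after $s_j$. Along a subsequence, $\mu_{t_j}\to m'\ne m$. The support of $m'$ contains $S$, and hence equals $S$ by maximality. Thus $W(t_j)\to E(m|m')/c>0$, contradicting $W(t_j)\le W(s_j)$.

Since $\mathcal N$ is arbitrarily small, $\mu_t\to m$. Finally, $S^+$ is empty, because otherwise $\mu_t(S^+)$ would grow without bound. □

### A.2 Proofs for Section 3.3

The first two lemmas concern one stage of a cycle. We omit the index $n$ from $i_n,k_n,l_n,\theta_n,\nu_n$, and $S_n$.

***Lemma A1***

*(a) For a solution supported in $\{i,k\}$, the difference $g_t(i)-g_t(k)$ has the strict sign of $\theta-\mu_t(i)$ whenever the latter is nonzero. If $\mu_0=\nu$, then $\mu_t=\nu$ and $g_t=g^{(n)}$ for all $t$.*

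*(b) Every solution supported in $S$ with $\mu_0(i),\mu_0(k)>0$ converges to $\nu$.*

***Proof of Lemma A1***

Set $\phi_t=\Phi_t(i)-\Phi_t(k)$. Since $G$ is strictly increasing, $g_t(i)-g_t(k)$ has the sign of $\phi_t$. For a solution as in (b), define
$$R_t=\ln\frac{(1-\theta)\mu_t(i)}{\theta\mu_t(k)},\qquad\text{so that}\quad\dot R_t=g_t(i)-g_t(k).$$

We claim that $R_s<0$ implies $\phi_s>0$. Suppose instead that $\phi_s\le0$. As long as $R<0$, (11) gives $U(i,\mu_t)>U(k,\mu_t)$. The differential equation in (7) then gives $\phi_t<0$ for $t>s$, so $R$ decreases. Thus $R$ remains negative forever. The integral formula in (7) now gives $\phi_s>0$, a contradiction.

If $\mu(l)=0$, the symmetric argument shows that $R_s>0$ implies $\phi_s<0$. If the solution is concentrated at $i$ or at $k$, then it is stationary, and (7) gives the required sign directly. This proves the sign assertion in (a). On $\{i,k\}$, we have
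$$\dot\mu_t(i)=\mu_t(i)\mu_t(k)\big(g_t(i)-g_t(k)\big), \tag{16}$$
so $|\mu_t(i)-\theta|$ is nonincreasing. The rest of (a) follows from (1.c).

For (b), the claim shows that $\min\{R_t,0\}$ increases to a limit $R_\infty\le0$. Suppose that a limit point $m$ has $m(k)>0$. Then $m(i)>0$ as well. If $R_\infty<0$, a limit solution starting at $m$ would have $R\equiv R_\infty$, contradicting the claim. Hence $R_\infty=0$ in this case. It follows that every limit point satisfies $m(k)\le1-\theta$.

By (12), $U(i,\mu_t)-U(l,\mu_t)$ has a positive lower bound at large times. By (7), so does $\Phi_t(i)-\Phi_t(l)$, and hence so does $g_t(i)-g_t(l)$. Therefore $\mu_t(l)\to0$ and $\liminf\mu_t(i)\ge\theta$.

Finally, fix $R'>0$. Compactness and (a) provide $\varepsilon>0$ such that $\dot R_t\le-\varepsilon$ at all large times with $R_t\ge R'$. Thus $\limsup R_t\le R'$. Letting $R'\downarrow0$ proves (b). □

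***Lemma A2***

*For every $\varepsilon>0$ and every sufficiently small $\kappa>0$, there are $T_0,L_0>0$ with the following properties, valid for all solutions.*

*(a) If $\mu_s(i),\mu_s(k)\ge\kappa$ and $\mu_s(x)\le\exp(-L_0)$ for all $x\notin S$, then $|\mu_u-\nu|_\infty<\kappa$ for some $u\in[s,s+T_0]$.*

*(b) If $|\mu_u-\nu|_\infty<\kappa$, then $|\mu_t-\nu|_\infty\le\varepsilon$ and $|g_t-g^{(n)}|_\infty\le\varepsilon$ from time $u$ until an action outside $\{i,k\}$ first reaches mass $\kappa$.*

***Proof of Lemma A2***

If (a) failed with $T_0=L_0=j$ for every integer $j$, compactness would give a solution as in **Lemma A1**(b) that always stays at distance at least $\kappa$ from $\nu$. This is impossible.

For (b), compactness and **Lemma A1**(a) give a positive $\varepsilon'<\min\{\varepsilon,\theta,1-\theta\}$ such that $|\mu_t-\nu|_\infty\le\varepsilon'$ implies $|g_t-g^{(n)}|_\infty\le\varepsilon$. Together with (16), they also give the following for small $\kappa$: if all masses outside $\{i,k\}$ are at most $\kappa$ and $|\mu_t(i)-\theta|=\varepsilon'/2$, then $|\mu_t(i)-\theta|$ has a negative derivative.

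Take also $|\Omega|\kappa<\varepsilon'/2$. During the stated interval, $|\mu_t(i)-\theta|$ cannot reach $\varepsilon'/2$, and hence $|\mu_t-\nu|_\infty\le\varepsilon'$. □

***Proof of Proposition 4***

For $0\le n<N$, choose a compact neighborhood $\mathcal K_n$ of $M_{n-1}\cdots M_0\mathcal K$ in $\mathbb R^{\Omega\setminus S_n}$ such that $\mathcal K_n$ and $M_n\mathcal K_n$ consist of positive vectors. Constants in $O(\varepsilon)$ below depend only on these sets and the rates $g^{(n)}$.

Choose $\varepsilon$ small, and then choose $\kappa<\varepsilon$, $T_0$, and $L_0$ as in **Lemma A2** for all stages. Set $K_0=\Lambda T_0+|\ln\kappa|$. We say that a solution *enters stage $n$ at time $s$ with depth $y$* if $\mu_s(x)\ge\kappa$ on $S_n$ and $y(x)=-\ln\mu_s(x)$ outside $S_n$.

Suppose that this happens with $y=\lambda v$, where $v\in\mathcal K_n$ and $\lambda\ge L$. Here, $L\ge K_0/\varepsilon$ is large enough for **Lemma A2**(a) to apply, and we let $u$ be the time that it provides. Let $t\le\infty$ be the first later time at which an action outside $\{i_n,k_n\}$ reaches mass $\kappa$. Set $v(l_n)=0$ and define $\tau$ by (13).

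Using $|g|\le\Lambda$ on $[s,u]$ and **Lemma A2**(b) afterward, we obtain
$$\big|-\ln\mu_{t'}(x)-\lambda v(x)+(t'-u)g^{(n)}(x)\big|\le\varepsilon(t'-u)+K_0 \tag{17}$$
for $x\notin\{i_n,k_n\}$ and finite $t'\in[u,t]$. Taking $x=i_{n+1}$ and using $-\ln\mu_{t'}(x)\ge0$ gives $t-u\le\lambda(\tau+O(\varepsilon))$.

We next identify the action that reaches $\kappa$. It is not $l_n$, whose mass decreases on $[u,t]$. If $x\notin S_n\cup\{i_{n+1}\}$, then the affine function $a\mapsto v(x)-ag^{(n)}(x)$ is positive at $a=0$ and $a=\tau$, uniformly on $\mathcal K_n$. For small $\varepsilon$, (17) therefore gives $-\ln\mu_{t'}(x)>\varepsilon\lambda\ge|\ln\kappa|$ on $[u,t]$.

The action is thus $i_{n+1}$, and (17) gives $t-u=\lambda(\tau+O(\varepsilon))$. By **Lemma A2**(b) and (17), the solution enters stage $n+1$ at time $t$ with depth
$$\lambda\big(M_nv+O(\varepsilon)\big).$$
On all of $[s,t]$, every action outside $S_n$ has mass at most $\kappa$.

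Now start at stage $0$ with $v\in\mathcal K$. For small $\varepsilon$, the preceding step applies $N$ times. The solution returns to stage $0$ with depth $\lambda(Mv+O(\varepsilon))$. Because the cycle is expanding, this depth equals $\lambda'v'$ with $\lambda'\ge\lambda$ and $v'\in\mathcal K$. The argument repeats indefinitely. The durations of the stages are bounded below, so the stages cover $[0,\infty)$.

This applies to every solution for which $\mu_0>\kappa$ on $S_0$ and the initial depth $y$ satisfies $|y|_1>L$ and $y/|y|_1\in\operatorname{int}_\Sigma\mathcal K$. These initial conditions form a nonempty open set.

Finally, $\mu^*$ is not supported in any $S_n$. Otherwise $\langle e(\nu_n),\mu^*\rangle\le0$, and strict monotonicity would give $\mu^*=\nu_n$, although $e(i_{n+1},\nu_n)>0$. For small $\kappa$, the trapped solutions therefore stay at a positive distance from $\mu^*$. The strict form of (1) and compactness give the second assertion. □

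***Lemma A3***

*Suppose that all positive numbers with $a_0a_1a_2=b_0b_1b_2$ satisfy*
$$\gamma(b_0)\gamma(b_1)\gamma(b_2)\le C(a_0)C(a_1)C(a_2). \tag{18}$$
*Then, there are $c>0$ and $q\ge1$ such that $\gamma(r)\le cr^q\le C(r)$ for all $r\ge0$. Moreover, $C(r)/r^q$ and $\gamma(r)/r^q$ tend to $c$ as $r\downarrow0$.*

***Proof of Lemma A3***

Set $p(s)=\ln C(\exp s)$ and $p_-(s)=\ln\gamma(\exp s)$. Both functions are increasing. Since $H(r)=o(r)$ as $r\downarrow0$, (6) gives, for each $\varepsilon>0$, a number $s_\varepsilon$ such that
$$p(s-\varepsilon)\le p_-(s)\quad\text{for }s\le s_\varepsilon. \tag{19}$$
Define $\omega(u)=\inf_s\{p(s+u)-p_-(s)\}$. Applying (18) with $\ln(a_n/b_n)$ equal to $u,-u,0$ shows that $\omega$ is finite and
$$\omega(u)+\omega(-u)+\omega(0)\ge0. \tag{20}$$

For $s\le s_1$, (19) gives $p(s-2)\ge p(s-1)+\omega(-2)$. Thus, $p$ has bounded increments over unit intervals near $-\infty$. We may therefore choose $Y_j\to\infty$ such that $-p(-Y_j)/Y_j$ has a finite limit $q$.

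By (19), $\omega(u)\le p(s+u)-p(s-\varepsilon)$ for $s\le s_\varepsilon$. Integrating over $[-Y_j,s_\varepsilon]$ gives
$$(Y_j+s_\varepsilon)\,\omega(u)\le-(u+\varepsilon)p(-Y_j)+O(1).$$
Divide by $Y_j$, let $j\to\infty$, and then let $\varepsilon\downarrow0$. We obtain $\omega(u)\le qu$ for all $u$, and (20) forces equality. Consequently,
$$p(s')-qs'\ge p_-(s)-qs\quad\text{for all }s,s'.$$
Choosing $\ln c$ between the supremum of the right-hand side and the infimum of the left-hand side gives $\gamma(r)\le cr^q\le C(r)$. The Lipschitz continuity of $C$ at zero gives $q\ge1$. The limits follow from
$$cr^q\le C(r)=\gamma\big(r+H(r)/\delta\big)\le c\big(r+H(r)/\delta\big)^q .$$
□

***Proof of Proposition 5***

We use one of the following two patterns:

- $\Omega=\mathbb Z_3\cup\{*\}$, $N=3$, and $(i_n,k_n,l_n)=(n,*,n-1)$;
- $\Omega=\mathbb Z_5$, $N=5$, and $(i_n,k_n,l_n)=(n+1,n,n-1)$.

Given $J_n>0$ and $\theta_n\in(0,1)$, define antisymmetric matrices $Z$ and $B$ by
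$$Z(i_n,l_n)=J_n,\qquad B(i_n,k_n)=2\theta_n-1,$$
with zero entries on all other unordered pairs. For $\eta>0$, set
$$A=Z+\eta(B-I).$$
This game is strictly monotone because $v^\top Av=-\eta|v|_2^2$. For $\mu$ supported in $S_n$, (11) holds with $z_n=J_n+O(\eta)$ and $z_n'=2\eta$. Moreover,
$$U(i_n,\mu)-U(l_n,\mu)=J_n\big(1-\mu(k_n)\big)+O(\eta).$$
We thus have a cycle for small $\eta$. As $\eta\downarrow0$, $g^{(n)}\to\Gamma(Z\nu_n)$. It suffices to verify expansion for these limiting rates.

*Case 1: (18) fails for some positive numbers with $a_0a_1a_2=b_0b_1b_2$.* Use the first pattern. The equality of the products allows us to choose $J_n$ with $J_{n+1}/J_n=a_n/b_n$. Multiply them by a common factor so that $\theta_n=b_n/J_n<1$. Then
$$(Z\nu_n)(n+1)=a_n,\qquad(Z\nu_n)(n-1)=-b_n .$$
Each $M_n$ is multiplication by $\gamma(b_n)/C(a_n)$. Their product exceeds one, so the cycle is expanding with $\mathcal K=\Sigma=\{1\}$.

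*Case 2: (18) always holds.* **Lemma A3** applies, and $q>1$ because (8) fails. Use the second pattern with $J_n=J$. The values of $Z\nu_n$ at $n+2$, $n+3$, and $n+4$ are
$$J(1-\theta_n),\qquad J(2\theta_n-1),\qquad-J\theta_n .$$
Set $\rho_n=\theta_n/(1-\theta_n)$, and order $\Omega\setminus S_n$ as $(n+2,n+3)$. By the limits in **Lemma A3**, $M_n\to\widehat M(\rho_n)$ as $J\downarrow0$, where
$$\widehat M(\rho)(P,Q)=\big(Q-\operatorname{sgn}(\rho-1)|\rho-1|^qP,\ \rho^qP\big).$$
It remains to choose $\rho_0,\dots,\rho_4>0$ for which these maps satisfy the expansion conditions.

Set $\xi=(2^{-q}-4^{-q})^{1/q}$. Since $q>1$, we have $1/4<\xi<1/2$. We can therefore choose
$$\rho_0=\frac12,\qquad\rho_1=\frac32,\qquad\frac1\xi<\rho_2<1+\frac3{4\xi}.$$
The first three maps send $(1,0)$ successively to
$$(2^{-q},2^{-q}),\qquad\big(\xi^q,(3/4)^q\big),\qquad\big((3/4)^q-(\rho_2-1)^q\xi^q,\ (\rho_2\xi)^q\big).$$
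All three vectors are positive, and the last has a second entry greater than one. By continuity, the same is true for the images of $v=(1-a,a)$ for all $a$ in some interval $[0,\bar a]$ with $0<\bar a<1$.

Take $\rho_3=\rho_4=\zeta\in(0,1)$. The map $\widehat M(\zeta)$ preserves positivity, and $\widehat M(\zeta)^2(P,Q)\to(P+Q,0)$ as $\zeta\downarrow0$. For small $\zeta$, the final image of every such $v$ has $|\cdot|_1$-norm greater than one, and its normalized second entry lies in $(0,\bar a)$. By compactness, that entry exceeds some $\underline a>0$.

The expansion conditions now hold with $\mathcal K=\{(1-a,a):\underline a\le a\le\bar a\}$. Choosing first $J$ and then $\eta$ sufficiently small completes the proof. □

### A.3 Proofs for Section 4

***Proof of Proposition 6***

Below, $K'$ and $\beta'$ denote positive constants that depend only on $A$ and $\mu_0$ and may change between lines. Write $E_t=E(\nu|\mu_t)$ and $e_t=e(\mu_t)$.

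Here, $c=1$, $g=\psi$, and $D=\frac12\langle\psi^2,\mu\rangle$. Since $A\nu=0$, we have $e_t=A(\mu_t-\nu)$ and $\langle e_t,\nu\rangle=0$. Uniqueness of the interior equilibrium makes $A$ injective on vectors with zero sum, so $|\mu_t-\nu|_2\le K'|e_t|_2$.

By (5) and boundedness,
$$-\dot E_t=\langle\psi_t,\nu\rangle=\int_t^\infty\exp(-\delta(s-t))\big(\langle h_s,\nu\rangle+D_s\big)\mathrm ds\in[0,K'/\delta].$$
This proves the lower bound and shows that $E_t$ is nonincreasing. All masses are therefore bounded below, uniformly in $t$ and $\delta$. It follows that $E_t\le K'|e_t|_2^2$ and $D_t\ge\beta'|\psi_t|_2^2$.

We add a small cross term to $V_\nu$, as is standard for damped oscillators. Since $h,D=O(|\psi|_2^2)$ and $\dot e=O(|\psi|_2)$, equation (5) gives, for $\delta\ge1$,
$$\frac{\mathrm d}{\mathrm dt}(\psi_t\cdot e_t)\le-\frac\delta2|e_t|_2^2+K'\delta|\psi_t|_2^2 .$$
Set $X=|\psi|_2^2+|e|_2^2$ and $W=V_\nu+\varepsilon\delta^{-2}\psi\cdot e$, with a small $\varepsilon>0$ independent of $\delta$. From (9) and $\langle\psi,\nu\rangle=\langle\psi,\nu-\mu\rangle$, we obtain
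$$\dot W\le-\beta'X/\delta,\qquad|W|\le K'X .$$
Hence $\dot W\le-\beta|W|/\delta$ for some $\beta>0$. Because $W$ is bounded, it cannot become negative, and thus $0\le W(t)\le K'\exp(-\beta t/\delta)$. For $t\ge\delta$,
$$E_t\le\frac1\delta\int_{t-\delta}^tE_s\,\mathrm ds\le\frac{K'}\delta\int_{t-\delta}^tX_s\,\mathrm ds\le K'W(t-\delta).$$
For $t<\delta$, use $E_t\le E_0$. □

***Proof of Proposition 7***

Set $\tilde h_t(x)=\int H(\Phi_t(x)-\Phi_t(y))\mu_t(\mathrm dy)$. Differentiation and (3) give
$$\frac{\mathrm d}{\mathrm dt}\langle h,\mu\rangle=\langle(\partial_t\Phi+h+\tilde h)g,\mu\rangle=\langle(\delta\Phi-\delta U+\tilde h)g,\mu\rangle .$$
By the symmetry of $f$, the derivative of $\frac12\langle U,\mu\rangle$ is $\langle Ug,\mu\rangle$. The derivative in the statement is therefore $\langle\Phi g,\mu\rangle+\langle\tilde hg,\mu\rangle/\delta$. The first term is at least $D$ by (4). The second is nonnegative, because $\tilde h$ is a nondecreasing function of $\Phi$ and
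$$\langle\tilde hg,\mu\rangle=\iint\big(\tilde h(x)-\tilde h(y)\big)C\big(\Phi(x)-\Phi(y)\big)\mu(\mathrm dx)\mu(\mathrm dy).$$
The functional is bounded, so $D$ is integrable and every limit solution is stationary. By (1.c), the utility is constant on the support of each limit point. Such a measure is stationary for the GRD. □
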